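\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Seed Threshold for Semi-Supervised\\ Graph Learning with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion-based algorithms classify the nodes of a graph by spreading the labels of a few known nodes, the seeds. We determine how many seeds are needed on a sparse stochastic block model with a large number $K$ of classes. Let $d$ be the mean degree and $\lambda$ the correlation of labels along an edge, with $d\lambda^2<1<d\lambda$, a range where learning without seeds is believed to be computationally hard. We prove that the accuracy jumps at a critical fraction of seeds
$$
\eps_K\sim \kappa_*\left(\frac{\ln(1/\lambda)}{\ln K}\right)^{2}K^{-\ln(d\lambda)/\ln(1/\lambda)},
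$$
where $\kappa_*=1.248\ldots$ is a universal constant given by Bessel functions. Below this fraction, every local algorithm misclassifies almost all nodes. Above it, belief propagation, a multiplicative form of centered diffusion, is asymptotically as accurate as any algorithm, whatever its running time.
\end{abstract}

\section{Introduction}

Diffusion is the classical way of extending a few known labels to a whole graph \cite{zhu}. Bonald and De Lara \cite{bonald} showed that the resulting temperatures should be centered. They proved consistency on a block model with deterministic weights and asked about stochastic block models. In their model, one seed per class is always enough. On a sparse random graph, the number of seeds becomes the central question. Some errors are then unavoidable, so the goal is to match the best possible accuracy.

Consider a stochastic block model with $K$ classes, mean degree $d$ and edge correlation $\lambda>0$, in which a fraction $\eps$ of the nodes are seeds. Above the Kesten--Stigum threshold $d\lambda^2=1$, the classes can be detected efficiently without seeds \cite{abbe}. Below it, detection is conjectured to be computationally hard \cite{decelle}, even where exhaustive search succeeds \cite{abbe,banks}. This is where seeds matter most. Using the cavity method, Zhang, Moore and Zdeborov\'a \cite{zhang} predicted that the accuracy jumps at a critical value of $\eps$.

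Rigorous results describe the two extremes. For fixed $K$, a small enough amount of side information does not propagate on the limiting tree \cite{janson,gu}. For fixed $\eps$, Kanade, Mossel and Schramm \cite{kanade} showed that local algorithms succeed below the Kesten--Stigum threshold once $K$ is large enough. Optimality of belief propagation is known for two classes \cite{mns,mosselxu,yu}, and for more classes under strong-signal conditions \cite{gu}.

In this paper, we prove that the jump exists for all large $K$, throughout the range $d\lambda^2<1<d\lambda$, and we locate it up to a factor $1+o(1)$. We also show that it goes from vanishing accuracy directly to the optimal accuracy, up to $o(1)$. The lower bound concerns local algorithms of arbitrary radius. The optimality statement is a comparison with all algorithms.

Two ideas come from earlier work. Identifying a label from two branches that agree is due to Mossel \cite{mossel}. Signals that add up when they meet and lose one unit per edge were studied in statistical physics by Collet, Eckmann, Glaser and Martin \cite{collet} and by Derrida and Retaux \cite{derrida}, who derived a convolution equation of the kind used below. We show that such a recursion, with a source and a ceiling, governs Bayesian inference with many classes.

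Section \ref{sec:tree} introduces the diffusion on trees and section \ref{sec:algo} the corresponding algorithm. Section \ref{sec:analysis} contains the analysis and the main theorem. Section \ref{sec:conc} concludes.

\section{Diffusion of labels on trees}
\label{sec:tree}

We begin with the random tree that describes the neighborhood of a node in the block model.

\subsection{Broadcast model}

Each node has a Poisson number of children with mean $d$. Each edge is {\it open} with probability $\lambda\in(0,1)$, and each node is a seed with probability $\eps\in(0,1]$, all independently. The label $y$ of the root is uniform on $\{1,\dots,K\}$. A child copies the label of its parent if their edge is open, and draws a fresh uniform label otherwise. The {\it data} consist of the tree, the seeds and their labels. The states of the edges are hidden.

\subsection{Temperatures}

Define the temperature of the root for label $k$ by
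$$
T_t(k)=K\,\P(y=k\mid \text{data up to depth } t),
$$
with $T_{-1}=1$. Temperatures have mean 1, so the centered temperature is $\Delta_t=T_t-1$. If the root is a seed, then $T_t(k)=K1_{\{y=k\}}$ for $t\ge0$. Otherwise, let $\Delta_{t,1},\dots,\Delta_{t,N}$ be the centered temperatures of its children, each computed in its own subtree. Bayes' rule gives
\begin{equation}\label{eq:bp}
T_{t+1}(k)=\frac{Z(k)}{\bar Z},\qquad Z(k)=\prod_{i=1}^N\big(1+\lambda\Delta_{t,i}(k)\big),\qquad \bar Z=\frac1K\sum_{k=1}^K Z(k).
\end{equation}
Given $N$, the normalizing factor $\bar Z$ is the density of the joint law of the children's data with respect to the product of their marginal laws.

By martingale convergence, $T_t$ has a limit $T^-$. Let $T_t^+$ be the temperature given all the data when, in addition, every node at depth $t$ or more is made a seed. This is a backward martingale, with limit $T^+$.

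\section{Node classification algorithm}
\label{sec:algo}

Running \eqref{eq:bp} on the directed edges of a graph gives belief propagation \cite{decelle,kanade}, recalled as Algorithm \ref{algo}. To first order, its update is $\Delta\leftarrow\lambda\sum_i\Delta_i$, a linear diffusion of centered temperatures. The product matters when two strong signals for the same label meet. Each iteration costs $O(K)$ operations per edge.

\begin{algorithm}[ht]
\caption{Belief propagation with centered temperatures}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE Seeds and their labels, correlation $\lambda$, depth $t$
\STATE $\Delta_{i\to j}(k)\leftarrow K1_{\{y_i=k\}}-1$ if $i$ is a seed, and $0$ otherwise
\FOR{$t-1$ rounds, in parallel over all edges $i\to j$ such that $i$ is not a seed}
\STATE $Z(k)\leftarrow\prod_{l\sim i,\,l\ne j}(1+\lambda\Delta_{l\to i}(k))$ for all $k$
\STATE $\Delta_{i\to j}\leftarrow Z/\bar Z-1$
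\ENDFOR
\RETURN $\hat y_i=\arg\max_k\prod_{l\sim i}(1+\lambda\Delta_{l\to i}(k))$ for each non-seed $i$, with ties broken at random
\end{algorithmic}
\end{algorithm}

An algorithm is {\it local} if its decision at a node depends only on the data within a fixed distance of this node, and possibly on independent randomness. Algorithm \ref{algo} is local. So are heat diffusion and PageRank stopped after any fixed number of steps, and message-passing neural networks of any fixed depth.

\section{Analysis}
\label{sec:analysis}

We now determine the fraction of seeds at which local algorithms start to work. The proofs are collected in the appendix.

\subsection{Block model}

The graph has $n$ nodes with independent uniform labels. Two nodes are linked with probability $d(1-\lambda+K\lambda)/n$ if their labels agree and $d(1-\lambda)/n$ otherwise. Each node is a seed with probability $\eps$. All these choices are independent.

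The {\it accuracy} of an algorithm is the expected fraction of correctly labeled nodes. Let $A(\eps)$ be the accuracy of Algorithm \ref{algo} in the limit $n\to\infty$, then $t\to\infty$. Let $A^*(\eps)$ be the upper limit, as $n\to\infty$, of the best accuracy of any algorithm that sees the whole graph and all seeds.

\begin{lemma}\label{lem:tree}
We have $A(\eps)=\frac1K\E\max_kT^-(k)$, and no local algorithm has a larger limiting accuracy. Moreover, $A^*(\eps)\le\frac1K\E\max_kT^+(k)$.
\end{lemma}

If $d\lambda\le1$, the open clusters of the tree are finite, so that $A^*(\eps)\to0$ as $\eps\to0$ and $K\to\infty$. From now on we fix $d$ and $\lambda$ with
$$
d\lambda^2<1<d\lambda,
$$
and we set
$$
a=d\lambda,\qquad \gamma=\frac{\ln d}{\ln(1/\lambda)}\in(1,2),\qquad H=\frac{\ln K}{\ln(1/\lambda)}.
$$
Thus $d\lambda^\gamma=1$, $\lambda^H=1/K$ and $a^H=K^{\gamma-1}$. Let $\rho$ be the positive solution of $\rho=1-e^{-a\rho}$, and let $\rho_2=1-(1+a\rho)e^{-a\rho}>0$. Asymptotic notation refers to $K\to\infty$. The letters $c,C$ denote positive constants, independent of $K$, whose values may change from line to line.

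\subsection{Limiting equation}

The following informal computation explains the result. The proofs do not rely on it. A seed has temperature $K$, and each edge multiplies the centered temperature by $\lambda$. Give a large temperature $T$ the {\it weight} $T^\gamma$ and the {\it level} $x=\log_KT$. Since $d\lambda^\gamma=1$, moving up one generation preserves the mean weight and lowers the level by $1/H$. Seeds inject weight $\eps K^{\gamma-1}$ at level 1. When two signals meet, their levels add up, and weight that would exceed level 1 is lost. For
\begin{equation}\label{eq:eps}
\eps=\kappa\,\frac{K^{1-\gamma}}{H^2},
\end{equation}
a stationary density of weight $f(x)/H$ should therefore satisfy
\begin{equation}\label{eq:limit}
f(x)=\kappa+\frac12\int_x^1(f*f)(u)\,du,\qquad 0\le x\le1,
\end{equation}
where $(f*f)(u)=\int_0^uf(v)f(u-v)\,dv$.

Let $J_0,J_1$ be the Bessel functions of the first kind, let $\omega_0=2.404\ldots$ be the first positive zero of $J_0$, and let
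$$
\kappa_*=\omega_0J_1(\omega_0)=1.248\ldots
$$

\begin{lemma}\label{lem:bessel}
The function $f_*(x)=\omega_0J_1(\omega_0x)/x$ is positive and bounded on $[0,1]$, and solves \eqref{eq:limit} for $\kappa=\kappa_*$. For $\kappa>\kappa_*$, the iterates $f_r$ of the right-hand side of \eqref{eq:limit}, started from $f_0=\kappa$, satisfy $f_r(2/5)\to\infty$.
\end{lemma}

\subsection{Below the threshold}

When $\kappa<\kappa_*$, the temperatures remain close to their mean at all depths.

\begin{lemma}\label{lem:below}
If $\eps$ is given by \eqref{eq:eps} with fixed $\kappa<\kappa_*$, then $\sup_t\E[T_t(1)^\gamma]=1+O(1/H)$.
\end{lemma}

\subsection{Above the threshold}

A {\it test} is an event that depends on the data up to a finite depth, and possibly on independent randomness, and that is symmetric in the labels $2,\dots,K$. Its {\it power} is its probability given $y=1$. Its {\it size} is its unconditional probability. A pair $(p,\ell)$ is {\it attainable} if some test has power at least $p$ and size at most $p\lambda^\ell$.

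We first build a test that fires rarely but reliably. We then amplify it and use it to prove optimality.

\begin{lemma}\label{lem:start}
If $\eps$ is given by \eqref{eq:eps} with fixed $\kappa>\kappa_*$, then for large $K$ there are attainable pairs $(p,\ell)$ with $\ell\ge0.39H$ and $pa^\ell\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:amplify}
There are $c_0,C_0>0$, depending only on $d$ and $\lambda$, such that the following holds for large $K$ and every $\eps$. If $(p,\ell)$ is attainable with $\ell\ge0.39H$ and $pa^\ell\ge C_0$, then some test has power at least $c_0$ and size at most $K^{-3/4}$.
\end{lemma}

\begin{lemma}\label{lem:optimal}
Let $\eps=\eps(K)$ be any sequence for which some test has power at least $c_0$ and size at most $K^{-3/4}$. Then $A(\eps)\ge\max(A^*(\eps),\rho_2)-o(1)$.
\end{lemma}

\subsection{Classification}

These lemmas lead to our main result.

\begin{theorem}\label{thm}
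Assume that $d\lambda^2<1<d\lambda$. For all large $K$ there is a critical fraction of seeds $\eps_K$, with
$$
\eps_K=(\kappa_*+o(1))\,\frac{K^{1-\gamma}}{H^2},
$$
such that:
\begin{enumerate}
\item[(i)] For $\eps<\eps_K$, every local algorithm has limiting accuracy at most $CK^{-(\gamma-1)/\gamma}$, where $C$ depends only on $d$ and $\lambda$.
\item[(ii)] Uniformly over $\eps>\eps_K$, we have $A(\eps)\ge A^*(\eps)-o(1)$ and $A(\eps)\ge\rho_2-o(1)$.
\end{enumerate}
In particular, $A$ is discontinuous at $\eps_K$ for all large $K$.
\end{theorem}

For instance, $d=8$ and $\lambda=1/4$ give $\eps_K\sim 2.39\ldots/(\sqrt K\ln^2K)$. Since $\rho_2\to1$ as $d\lambda\to\infty$, the jump for large $d\lambda$ goes from almost no correct labels to almost all.

The exponent $\gamma-1$ increases from 0 at the percolation threshold $d\lambda=1$ to 1 at the Kesten--Stigum threshold. Thus, for $0<\beta<1$, a fraction $K^{-\beta}$ of seeds moves the threshold of local algorithms to
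$$
d\lambda^{1+\beta}=1.
$$
Formally taking $K=n^\chi$ and one seed per class gives $d\lambda^{1/\chi}=1$. This is the boundary found by Chin, Mossel, Sohn and Wein \cite{chin} for unsupervised recovery with more than $\sqrt n$ classes. Our theorem does not cover that regime, because we let $n\to\infty$ first.

\section{Conclusion}
\label{sec:conc}

We have found the exact asymptotic number of seeds that local algorithms need on a sparse assortative block model with many classes, below the Kesten--Stigum threshold. With slightly fewer seeds, almost all nodes are misclassified. With slightly more, a diffusion that runs in time linear in the size of the graph is asymptotically optimal among all algorithms.

We have not proved hardness for non-local algorithms. The conjectures of \cite{decelle,zhang} suggest that $\eps_K$ is also the threshold for polynomial time. It would be interesting to treat unequal classes and seed rates, where learning some classes may trigger the learning of others.

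\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:tree}}

The argument is standard \cite{kanade,mns,mosselxu}. For fixed $K$ and $t$, the labeled ball of radius $t$ around a node converges in total variation to the first $t$ generations of the tree. On the tree, the best decision is a maximizer of $T_t$, and Algorithm \ref{algo} returns one by \eqref{eq:bp}. Its accuracy $\frac1K\E\max_kT_t(k)$ increases to $\frac1K\E\max_kT^-(k)$.

To bound $A^*$, reveal all labels at distance $t$ or more from the node. The posterior law of the remaining labels is then the tree posterior, multiplied by the factors coming from absent edges. The ball has bounded size in probability, and each class has $n/K+o(n)$ nodes. Hence these factors amount to $e^{-d+o(1)}$ for each interior node, whatever its label. So $A^*\le\frac1K\E\max_kT_t^+(k)$, and we let $t\to\infty$. \qed

\section{Proof of Lemma \ref{lem:bessel}}

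For $\omega>0$, the series of $J_1$ gives
$$
F_\omega(x):=\frac{\omega J_1(\omega x)}{x}=\sum_{i\ge0}(-1)^i\,\mathrm{Cat}_i\,\frac{\omega^{2i+2}}{2^{2i+1}}\,\frac{x^{2i}}{(2i)!},\qquad \mathrm{Cat}_i=\frac{(2i)!}{i!\,(i+1)!}.
$$
The convolution of $x^{2i}/(2i)!$ and $x^{2j}/(2j)!$ is $x^{2i+2j+1}/(2i+2j+1)!$. The recurrence of the Catalan numbers therefore yields
\begin{equation}\label{eq:volterra}
F_\omega(x)=\frac{\omega^2}2-\frac12\int_0^xF_\omega*F_\omega .
\end{equation}
So $F_\omega$ solves \eqref{eq:limit} with $\kappa=\omega J_1(\omega)$. It is positive on $[0,1]$ if and only if $\omega$ is less than the first positive zero $\omega_1$ of $J_1$. Since $(\omega J_1)'=\omega J_0$ and $\omega_0$ is the only zero of $J_0$ in $(0,\omega_1)$, the maximum of $\omega J_1(\omega)$ on this interval is $\kappa_*$. Taking $\omega=\omega_0$ gives the first claim.

The iterates $f_r$ increase to a non-increasing function $f\ge\kappa$, possibly infinite, that satisfies \eqref{eq:limit}. Suppose that $f(2/5)<\infty$. Since
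$$
f(2/5)\ge\frac12\iint_{2/5\le u+v\le1}f(u)f(v)\,du\,dv\ge\frac\kappa4\int_0^{1/2}f,
$$
the function $f$ is integrable, hence bounded by \eqref{eq:limit}. It then satisfies \eqref{eq:volterra} with $\omega^2=2f(0)$. By Gronwall's lemma, this equation has only one bounded solution, so $f=F_\omega$. As $f$ is positive, $\kappa=\omega J_1(\omega)\le\kappa_*$. \qed

\section{Proof of Lemma \ref{lem:below}}

\subsection{Profiles}

Let $\Phi_\theta(z)=z^\theta-1-\theta(z-1)$ and $\Phi=\Phi_\gamma$. For $z\ge0$, $\Phi(z)$ is within constant factors of $\min(|z-1|^2,|z-1|^\gamma)$. For a bounded continuous function $\varphi$, define $\Psi_\varphi$ by
$$
\Psi_\varphi(1)=\Psi_\varphi'(1)=0,\qquad\Psi_\varphi''(z)=\Phi''(z)\,\varphi(\log_Kz).
$$
The {\it profile} of a random variable $X\in[0,K]$ with mean 1 is the measure $\mu_X$ such that
$$
\int\varphi\,d\mu_X=H\,\E\Psi_\varphi(X).
$$
By Taylor's formula, it is the image under $\log_K$ of the measure $H\Phi''(z)h(z)\,dz$, where $h(z)=\E(X-z)_+$ for $z\ge1$ and $h(z)=\E(z-X)_+$ for $z<1$. It is carried by $(-\infty,1]$, and its mass on $(-\infty,-\eta)$ is at most $CHK^{-\gamma\eta}$. So profiles of bounded mass have weak limits along subsequences, and these limits are carried by $[0,1]$.

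Let $\mu_t$ be the profile of $T_t(1)$. Its mass is $H(\E[T_t(1)^\gamma]-1)$. Since $T_t$ is a martingale and $\Psi_\varphi$ is convex for $\varphi\ge0$, we have $\mu_{t+1}\ge\mu_t$.

\medskip\noindent{\bf Claim.} {\it Let $K\to\infty$ along a sequence, let $t=t(K)$, and suppose that $\mu_t$ converges weakly to a finite measure $\mu$. Then $\mu_{t+1}\to\mu$, and $\mu$ has a density on $[0,1]$ bounded by $\kappa+\frac12(\mu*\mu)([x,1])$.}
\medskip

We prove the claim in the next three subsections, where constants may also depend on the mass of $\mu$.

\subsection{One iteration}

Let $B=1+\lambda\Delta_t$. This random vector is exchangeable. Its coordinates have average 1 and are at least $b:=1-\lambda$. Let $B_1,B_2,\dots$ be {\it independent} copies of $B$, and let $N$ be an independent Poisson variable with mean $d$. Set $Z(k)=\prod_{i\le N}B_i(k)$ and $Z=Z(1)$, and define $\bar Z$ as in \eqref{eq:bp}. Note that $Z,\bar Z\ge b^N$.

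Fix a positive trigonometric polynomial $\varphi$ of period 4, and write $\Psi=\Psi_\varphi$. By \eqref{eq:bp} and the remark that follows it,
\begin{equation}\label{eq:step}
\int\varphi\,d\mu_{t+1}\le H\eps\Big(\frac{\Psi(K)}K+\Psi(0)\Big)+H\,\E\Psi(Z)+H\,\E\chi,
\end{equation}
where $\chi=\bar Z\,\Psi(Z/\bar Z)-\Psi(Z)$.

\paragraph{Seeds.} For $\varphi(x)=e^{\mathrm i\xi x}$ we have $\Psi_\varphi=r\Phi_\theta$, with
$$
\theta=\gamma+\frac{\mathrm i\xi}{\ln K},\qquad r=\frac{\gamma(\gamma-1)}{\theta(\theta-1)}=1+O(1/H).
$$
By linearity, $\Psi(K)=K^\gamma(\varphi(1)+o(1))$. So the first term on the right of \eqref{eq:step} is $(\kappa\varphi(1)+o(1))/H$.

\paragraph{Edges.} Let $\mu'=d\cdot\mu_{B(1)}$. For large $K$,
\begin{equation}\label{eq:drift}
\int\varphi\,d\mu'\le\int\varphi(x-1/H)\,d\mu_t(x).
\end{equation}
Indeed, write $b+\lambda z=\lambda zs$ with $s\ge1$, and $x=\log_Kz$. Since $d\lambda^\gamma=1$, the second derivative of $z\mapsto d\cdot\Psi(b+\lambda z)$ is
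$$
\Phi''(z)\,s^{\gamma-2}\,\varphi(x-1/H+\log_Ks).
$$
This is at most $\Phi''(z)\varphi(x-1/H)$ as soon as $\sup|\varphi'/\varphi|\le(2-\gamma)\ln K$. Integrating twice from $z=1$ gives \eqref{eq:drift}, simultaneously for all translates of $\varphi$. In particular, $\mu'$ has bounded mass, and
$$
g:=\E\Phi(B(1))=O(1/H).
$$

\paragraph{Products.} Since $N$ is Poisson, $\E\Phi_\theta(Z)=\exp(d\,\E\Phi_\theta(B(1)))-1$, and the exponent is $O(1/H)$. Expanding the exponential for each frequency $\xi$ gives
$$
H\,\E\Psi(Z)=\int\varphi\,d\mu'+\frac1{2H}\int\varphi\,d(\mu'*\mu')+O(H^{-2}).
$$
We apply \eqref{eq:drift} once to the first integral and twice to the second:
\begin{equation}\label{eq:product}
H\,\E\Psi(Z)\le\int\varphi\,d\mu_t+\frac1H\Big(\frac12\int\varphi\,d(\mu*\mu)-\int\varphi'\,d\mu+o(1)\Big).
\end{equation}

\subsection{Normalization}

The term $\chi$ carries all the interaction between labels. Let $\sigma$ be the mass of the largest atom of $\mu$, or 0 if there is none. We show that
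\begin{equation}\label{eq:norm}
\limsup H^2\,\E\chi\le C\sigma\sup\varphi,
\end{equation}
with $C$ independent of $\varphi$. We may assume that $\sup\varphi=1$, so that $0\le\Psi''\le\Phi''$. We use repeatedly that $\E[Z^\gamma\mid N]=(1+g)^N\le2^N$ and that $N$ has all exponential moments.

Fix $\eta\in(0,1/4)$. Call child $i$ {\it warm} if $B_i(1)\ge2$, and {\it hot} if $B_i(1)>K^{1-2\eta}$. We have $\E[B(1)^\gamma;B(1)\ge2]\le Cg$. Let
$$
v=\sup_I\ \E\big[B(1)^\gamma;\ B(1)\ge2,\ \log_KB(1)\in I\big],
$$
where $I$ ranges over intervals of length $2\eta$. If $B(1)\ge2$, then $X=T_t(1)$ satisfies $\lambda X\le B(1)\le X$, and $X^\gamma\le C\int_{X/2}^X(X-z)\Phi''(z)\,dz$. Hence
$$
\limsup Hv\le C\sup_{|I|\le3\eta}\mu(I),
$$
which tends to $C\sigma$ as $\eta\to0$. It is therefore enough to prove that $\E\chi\le Cgv+o(H^{-2})$, with $C$ independent of $\eta$.

\paragraph{Some child is hot.} Condition on $N$ and on $B_i$. Let $\beta=B_i(1)$ and $R(k)=\prod_{j\ne i}B_j(k)$, so that $Z=\beta R(1)$. Both $R(1)$ and $\bar Z$ have conditional mean 1. Since $\Psi''\le\Phi''$,
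$$
\Psi(\beta u)\le\Psi(\beta)+\beta\Psi'(\beta)(u-1)+\beta^\gamma\Phi(u).
$$
Take $u=R(1)/\bar Z$, multiply by $\bar Z$ and average. The linear term vanishes. By Jensen's inequality, the conditional mean of $\Psi(Z)$ is at least $\Psi(\beta)$. Therefore
$$
\E[\chi\mid N,B_i]\le\beta^\gamma\,\E\big[\bar Z\,\Phi(R(1)/\bar Z)\mid N,B_i\big].
$$
The two-sided estimate of $\Phi$ gives $\bar Z\,\Phi(R(1)/\bar Z)\le Cb^{-N}(\Phi(R(1))+\Phi(\bar Z))$. Moreover, $\bar Z$ is a convex combination of the $R(k)$, with coefficients $B_i(k)/K$. So $\Phi(R(1))$ and $\Phi(\bar Z)$ both have conditional mean at most $(1+g)^{N-1}-1\le N2^Ng$. If $M$ is the number of hot children, we obtain $\E[M\chi]\le Cgv$. Since $-\chi\le\Psi(Z)\le1+Z^\gamma$,
$$
\E[\chi;M\ge1]\le\E[M\chi]+\E[M(M-1)(1+Z^\gamma)]\le Cgv+Cv^2\le Cgv.
$$

\paragraph{No child is hot.} The derivative of $s\mapsto s\Psi(Z/s)$ is $-\int_1^{Z/s}z\Psi''(z)\,dz$, which lies between $-(Z/s)^\gamma$ and 1. Hence
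$$
\chi\le(\bar Z-1)_++U,\qquad U:=b^{-\gamma N}Z^\gamma(1-\bar Z)_+.
$$
Since $\E\bar Z=\E Z=1$ and $Z\ge b^N$,
$$
\E(\bar Z-1)_+=\E(1-\bar Z)_+\le K^{\eta-1}+\E[U;Z\le K^{1-\eta}].
$$
It remains to estimate $U$. The event $N>H^{1/3}$ contributes $o(H^{-2})$ to its mean, so we assume that $N\le H^{1/3}$. If $Z>K$, then $\bar Z>1$ and $U=0$.

Suppose that $K^{1-\eta}<Z\le K$ and that no child is hot. The children that are not warm contribute a factor $K^{o(1)}$ to $Z$, so at least two children are warm. The case of three or more contributes $O(g^3)$ to the mean of $U$. If there are exactly two, the level of the first confines the level of the second to an interval of length $2\eta$. This case contributes at most $Cgv$.

Finally, suppose that $Z\le K^{1-\eta}$, with no condition on hot children. Let $\Lambda=\exp(H^{1/3})$. For $k\ge2$, set $\tilde B_i(k)=B_i(k)1_{\{B_i(k)\le\Lambda B_i(1)\}}$, and let
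$$
r_i=\frac1{K-1}\sum_{k\ge2}\big(B_i(k)-\tilde B_i(k)\big),\qquad Y=\frac1{K-1}\sum_{k\ge2}\prod_{i\le N}\tilde B_i(k).
$$
Then $\bar Z\ge(1-1/K)Y$. Condition on $N$, on each $B_i(1)$, and on the multiset of the other coordinates of each $B_i$. These coordinates appear in independent uniformly random orders. The conditional mean of $Y$ is thus the product of the averages of the $\tilde B_i$. It lies between $1-\sum_i(r_i+B_i(1)/K)$ and 2, and $B_i(1)\le b^{-N}Z\le K^{1-\eta+o(1)}$.

Two draws without replacement are negatively correlated. As the factors are non-negative and independent across $i$, the terms of $Y$ are negatively correlated too. Each term is at most $\Lambda^NZ\le K^{1-\eta+o(1)}$, so the conditional variance of $Y$ is at most $K^{-\eta+o(1)}$. The conditional mean of $(1-\bar Z)_+$ is therefore at most $\sum_ir_i+K^{-\eta/2+o(1)}$. By exchangeability,
\begin{align*}
\E[B_i(1)^\gamma r_i]&=\E[B(1)^\gamma B(2);\,B(2)>\Lambda B(1)]\\
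&\le\Lambda^{1-\gamma}\,\E[B(1)B(2)^\gamma]\le\Lambda^{1-\gamma}\frac K{K-1}(1+g).
\end{align*}
Hence $\E[U;Z\le K^{1-\eta}]=o(H^{-2})$. This proves \eqref{eq:norm}.

\subsection{Proof of the claim}

Combining \eqref{eq:step}, \eqref{eq:product} and \eqref{eq:norm}, we get
$$
0\le\limsup H\!\int\!\varphi\,d(\mu_{t+1}-\mu_t)\le\kappa\varphi(1)+\frac12\int\!\varphi\,d(\mu*\mu)-\int\!\varphi'\,d\mu+C\sigma\sup\varphi.
$$
With $\varphi=1$, this shows that the mass of $\mu_{t+1}-\mu_t$ tends to 0.

By approximation, the right-hand side is non-negative for every non-negative $C^1$ function $\varphi$ of period 4. Let $\psi\ge0$ be continuous on $[0,1]$ and let $\tau>0$ be small. Choose $\varphi$ equal to $\tau+\int_0^x\psi$ on $[0,1]$, zero on $[1+\tau,2]$, and at most $2\tau+\int_0^1\psi$ everywhere. Letting $\tau\to0$ gives
$$
\int\psi\,d\mu\le\int_0^1\psi(x)\Big(\kappa+\frac12(\mu*\mu)([x,1])+C\sigma\Big)dx.
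$$
So $\mu$ has a density. Then $\sigma=0$, and the claim follows.

\subsection{Comparison with the Bessel profile}

Let $\mu_*$ be the measure with density $f_*$ on $[0,1]$. Define
$$
D(\mu)=\sup\Big\{\int\psi\,d(\mu-\mu_*):\ 0\le\psi\le1,\ \psi\text{ is 1-Lipschitz}\Big\}.
$$
This functional is continuous for weak convergence. Set
$$
L=\max\Big(\sup f_*,\ \kappa+\tfrac12\big(1+\textstyle\int_0^1f_*\big)^2\Big),\qquad\eta_0=\min\big(1,(\kappa_*-\kappa)/L\big).
$$
We show that, for large $K$, $D(\mu_t)\le\eta_0$ for all $t$. This bounds the mass of $\mu_t$ and proves the lemma.

Suppose not. Since $\mu_{-1}=0$, there are infinitely many $K$ and times $t$ with $D(\mu_t)\le\eta_0<D(\mu_{t+1})$. Extract a weak limit $\mu$ of $\mu_t$. By the claim, $D(\mu)=\eta_0$ and the density of $\mu$ is at most $L$. The functions $u\mapsto\mu([x-u,1-u])$ and $u\mapsto\mu_*([x-u,1-u])$ take values in $[0,L]$ and are $L$-Lipschitz. Replacing the two factors in turn, we get
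$$
(\mu*\mu)([x,1])\le(\mu_**\mu_*)([x,1])+2L\eta_0.
$$
By the claim and Lemma \ref{lem:bessel}, the density of $\mu$ is at most $\kappa+f_*-\kappa_*+L\eta_0\le f_*$. So $D(\mu)=0$, a contradiction. \qed

\section{Proof of Lemma \ref{lem:start}}

A node {\it passes} a test if the event occurs in its subtree. For a test of power $p$ and size $q$, the number of children of the root that pass is Poisson given $y$. Its mean is $\alpha$ if $y=1$ and $\beta$ otherwise, where
\begin{equation}\label{eq:children}
\alpha=ap+d(1-\lambda)q,\qquad\beta\le\frac K{K-1}\,dq.
\end{equation}
Given $y$, disjoint tests have independent counts.

\paragraph{A deterministic recursion.} Let $\delta=\eps a^H=\kappa/H^2$, and let $\eta\in(0,1/10)$. For integers $\eta H\le j\le\lfloor H\rfloor$ and $s\ge1$, define $w(\lfloor H\rfloor,s)=\delta1_{\{s=1\}}$ and, for smaller $j$,
\begin{equation}\label{eq:w}
w(j,s)=w(j+1,s)+\frac121_{\{j\le(1-\eta)H\}}\sum_{\substack{j_1+j_2=j+2\\ s_1+s_2=s}}w(j_1,s_1)w(j_2,s_2).
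\end{equation}
Unfolding the recursion writes $w(j,s)$ as a sum of terms, each at most $\delta^s$. They are indexed by plane binary trees with $s$ leaves, with at most $H+1$ choices of length for each of the $2s-1$ branches. Hence $w(j,s)\le4^s(H+1)^{2s}\delta^s\le C^s$.

Let $W_r(j)=H^2\sum_{s\le2^r}w(j,s)$. This is non-increasing in $j$, with $W_0=\kappa$ and
\begin{equation}\label{eq:W}
W_{r+1}(j)\ge\kappa+\frac1{2H^2}\sum_{j\le j_1+j_2-2\le(1-\eta)H}W_r(j_1)W_r(j_2).
\end{equation}
By induction and Fatou's lemma, $\liminf W_r(\lfloor xH\rfloor)\ge f_r^\eta(x)$ for $\eta<x<1$, where $f_0^\eta=\kappa$ and
$$
f_{r+1}^\eta(x)=\kappa+\frac12\iint_{u,v\ge\eta,\ x\le u+v\le1-\eta}f_r^\eta(u)f_r^\eta(v)\,du\,dv.
$$
As $\eta\to0$, $f_r^\eta$ increases to $f_r$. Let $J=\lfloor2H/5\rfloor$. By Lemma \ref{lem:bessel}, we can fix $r_0$ and $\eta$ so that $W_{r_0}(J)\ge500$ for large $K$.

Keeping only $j_1,j_2\in[0.3H,J]$ in \eqref{eq:W} gives $W_{r+1}(J)\ge W_r(J)^2/250$ for all $r$. Hence $W_r(J)\ge250\cdot2^{2^{r-r_0}}$ for $r\ge r_0$. We can thus reach $W_r(J)\ge H^4$ with $S:=2^r=O(\ln H)$. So $w(J,s)\ge H$ for some $s\le S$, while all the $w(j,s)$ with $s\le S$ are at most $H^{O(1)}$.

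\paragraph{The test.} Cut the tree at a finite depth $t$. Working upwards, assign to each node at most one {\it type} $(j,s)$. A seed with label 1 has type $(\lfloor H\rfloor,1)$. Any other node has a type only in the following two cases:
\begin{itemize}
\item Exactly one child has a type, $(j+1,s)$, and $j\ge\eta H$. The node then has type $(j,s)$.
\item Exactly two children have types, $(j_1,s_1)$ and $(j_2,s_2)$, with $j=j_1+j_2-2\le(1-\eta)H$ and $s=s_1+s_2\le S$. The node then has type $(j,s)$.
\end{itemize}
Let $p_t(j,s)$ and $q_t(j,s)$ be the power and size of the event that the root has type $(j,s)$. To this type, associate
$$
\ell=j+s(H-\lfloor H\rfloor)\in[j,j+S],\qquad m=s\lfloor H\rfloor-j\in[0,SH].
$$
Let $\zeta=1+K^{-\eta(\gamma-1)/2}$, so that $\zeta^m\le2$ for large $K$. We show by induction on $t$ that, for each type,
\begin{equation}\label{eq:types}
p_t\le\zeta^mwa^{-\ell},\qquad q_t\le\zeta^mwd^{-\ell},\qquad\text{and}\quad p_t\ge\zeta^{-m}wa^{-\ell}\ \text{ if }t\ge m.
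\end{equation}
For the type of the seeds, these are equalities. For the other types, they are trivial when $t=0$.

Let $\alpha(j,s)$ and $\beta(j,s)$ be the means \eqref{eq:children} at depth $t$. For any type other than that of the seeds,
\begin{align*}
p_{t+1}(j,s)&=(1-\eps)e^{-\bar\alpha}\Big(\alpha(j+1,s)+\frac12\sum\alpha(j_1,s_1)\alpha(j_2,s_2)\Big),\\
q_{t+1}(j,s)&\le d\,q_t(j+1,s)+\frac12\sum\Big(\beta(j_1,s_1)\beta(j_2,s_2)+\frac{\alpha(j_1,s_1)\alpha(j_2,s_2)}K\Big).
\end{align*}
Here $\bar\alpha$ is the sum of $\alpha$ over all types, and the sums are over the pairs allowed in \eqref{eq:w}.

In both cases of the definition, the $\ell$ of the parent is the sum of the $\ell_i-1$ over its typed children. So the main terms reproduce \eqref{eq:w}, multiplied by $a^{-\ell}$ and by $d^{-\ell}$ respectively. By the induction hypothesis, the remaining terms cause the following relative errors:
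\begin{itemize}
\item $\eps+\bar\alpha\le H^{O(1)}K^{-\eta(\gamma-1)}$, from the prefactor;
\item $O(K^{-\eta})$, from the term $d(1-\lambda)q$ in $\alpha$, because every type has $\ell\ge\eta H$;
\item $O(1/K)$, from the factor $K/(K-1)$ in $\beta$;
\item $O(\lambda^{-\ell}/K)\le K^{-\eta+o(1)}$, from the last term of $q_{t+1}$, which is present only if $\ell\le(1-\eta)H+S$.
\end{itemize}
All of them are $o(\zeta-1)$. Since the $m$ of the parent exceeds the sum of those of its typed children by at least 1, this proves \eqref{eq:types}.

Now take $t\ge SH$ and the type $(J,s)$ found above. The test has power at least $p=wa^{-\ell}/2$ and size at most $4p\lambda^\ell$, with $\ell=(0.4+o(1))H$ and $pa^\ell\ge H/2$. Lowering $\ell$ by a constant absorbs the factor 4. \qed

\section{Proof of Lemma \ref{lem:amplify}}

Let $\ell_0=0.38H$. We use two operations on tests. All constants depend only on $d$ and $\lambda$.

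\paragraph{Propagation.} If $(p,\ell)$ is attainable and $\ell\ge0.39H$, then $(c\min(1,pa^{\ell-\ell_0}),\ell_0)$ is attainable.

To see this, consider the event that some node at depth $h$ passes the test. Its size is at most $d^hp\lambda^\ell=a^hp\lambda^{\ell-h}$. Let $M_h$ be the number of nodes at depth $h$ joined to the root by open edges. This is a supercritical Galton--Watson process, with $\E M_h=a^h$ and $\E M_h^2\le Ca^{2h}$. Given $y=1$, these nodes pass independently, each with probability at least $p$. By the second moment method, the power of the event is at least $c'a^hp$ whenever $a^hp\le1$. Fix $h_0$ with $\lambda^{h_0}\le c'$. It suffices to take the largest integer $h\le\ell-\ell_0-h_0$ such that $a^hp\le1$.

\paragraph{Pairing.} If $(p,\ell_0)$ is attainable, then so is $(cp^2,2\ell_0-C)$.

Indeed, by rejecting at random we may assume that the power is exactly $p$. In \eqref{eq:children} we then have $ap\le\alpha\le dp$ and $\beta\le2dp\lambda^{\ell_0}$. The event that at least two children pass has power at least $cp^2$. Its size is at most $\alpha^2/K+\beta^2\le Cp^2\lambda^{2\ell_0}$, because $\lambda^{2\ell_0}\ge1/K$.

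\medskip
Pairing followed by propagation turns $(p,\ell_0)$ into $(c_1\min(1,p^2a^{\ell_0}),\ell_0)$, for some constant $c_1$. If $C_0$ and $K$ are large enough, a first propagation gives an attainable pair $(p,\ell_0)$ with $c_1pa^{\ell_0}\ge2$. Each further round replaces $p$ by at least $\min(c_1,2p)$. So $(c_1,\ell_0)$ is attainable after finitely many rounds. A last pairing gives constant power and size at most $CK^{-0.76}\le K^{-3/4}$. \qed

\section{Proof of Lemma \ref{lem:optimal}}

Call a node {\it anchored} if it is a seed or is joined to a seed of its subtree by open edges. An infinite open cluster contains a seed almost surely, so this has probability $\rho_K\ge\rho$. Call a child of the root a {\it support} if it is anchored and its edge is open. Call the root {\it pinned} if it is a seed or has at least two supports.

The number of supports is Poisson with mean $a\rho_K$, so the root is pinned with probability at least $\rho_2$. Moreover,
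\begin{equation}\label{eq:dual}
ae^{-a\rho_K}\le ae^{-a\rho}<1,
\end{equation}
because $ae^{-a\rho}$ is the slope of the strictly concave map $x\mapsto1-e^{-ax}$ at its positive fixed point. On the event that a child is not a support, the data of its subtree are independent of $y$.

\paragraph{Pinned roots are recognized.} Let $h=\lfloor\ln H\rfloor$. Let $E(1)$ be the event that some node at depth $h$ passes the given test, or that some node at depth at most $h$ is a seed with label 1. Define $E(k)$ by symmetry. The size of $E(1)$ is at most $K^{-0.7}$ for large $K$. The probability that the root is anchored and $E(y)$ fails is at most $\E[(1-c_0)^{M_h};M_h\ge1]$. This tends to 0, since $M_h$ almost surely dies out or tends to infinity.

Hence, with probability $1-o(1)$, the children that pass $E(y)$ are exactly the supports. By \eqref{eq:children}, the probability that two children pass $E(k)$ for the same $k\ne y$ is $O(K\cdot K^{-1.4})$. So the data determine, with probability $1-o(1)$, whether the root is pinned and, if so, its label. In particular, $A(\eps)\ge\rho_2-o(1)$.

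\paragraph{Exact identities.} Let $\mathcal G^-\subset\mathcal G^+$ be the limiting $\sigma$-fields that define $T^-$ and $T^+$. For each sign, let
\begin{gather*}
z^\pm=\P(\text{not anchored}\mid\mathcal G^\pm),\qquad \pi^\pm=\P(\text{pinned}\mid\mathcal G^\pm),\\
\nu^\pm(k)=\P(\text{anchored},\,y=k\mid\mathcal G^\pm),\qquad u^\pm=1-\lambda+\lambda z^\pm.
\end{gather*}
An index $i$ denotes the same quantity for child $i$ in its own subtree. Thus $u_i^\pm\ge1-\lambda$ is the probability, given the information in that subtree, that $i$ is not a support.

Drop the sign for a moment. By the independence noted above, the posterior probability that the root is not a seed, has $i$ as its only support and has label $k$ is $z\lambda\nu_i(k)/u_i$. Therefore $T(k)/K=z/K+\nu(k)$, and
\begin{equation}\label{eq:identities}
1-\pi=z\Big(1+\sum_i\Big(\frac1{u_i}-1\Big)\Big),\qquad0\le\nu(k)-z\sum_i\frac{\lambda\nu_i(k)}{u_i}\le\pi.
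\end{equation}
For the sign $+$, we first write these relations with all nodes at depth $t$ or more counted as seeds. They pass to the limit by backward martingale convergence, since the corresponding events converge almost surely.

By the previous paragraph, $\pi^\pm-1_{\{\text{pinned}\}}\to0$ and $(1-\nu^\pm(y))1_{\{\text{pinned}\}}\to0$ in $L^1$.

\paragraph{Comparison of $z^+$ and $z^-$.} Let $X=(z^--z^+)_+/u^-$. The first relation in \eqref{eq:identities} gives
$$
z^-(1-\pi^+)-z^+(1-\pi^-)=z^+z^-\sum_i\frac{\lambda(z_i^--z_i^+)}{u_i^+u_i^-}.
$$
Since $z^-\le u^-$, it follows that
$$
X\le\frac{z^-\pi^+}{1-\lambda}+z^+\sum_i\frac{\lambda X_i}{u_i^+}.
$$
The first term has mean $o(1)$, because $z^-\le1-\pi^-$. The sum is $\mathcal G^+$-measurable. When taking the mean of the second term, we may thus replace $z^+$ by the indicator that the root is not anchored, an event on which no child is a support. By the Mecke formula for the Poisson family of children, this mean is at most
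$$
ae^{-a\rho_K}\,\E[X_i/u_i^+;\ i\text{ is not a support}]=ae^{-a\rho_K}\,\E X.
$$
So $\E X\to0$ by \eqref{eq:dual}. As $\E z^+=\E z^-$, we get $\E|z^+-z^-|\to0$.

\paragraph{Comparison of $\nu^+$ and $\nu^-$.} Let $Y=|\nu^+(y)-\nu^-(y)|$. The event that the root is not anchored contributes at most $2/K$ to $\E Y$. The event that it is pinned contributes $o(1)$.

Otherwise, the root has a single support $i$, whose label is $y$. In \eqref{eq:identities} with $k=y$, the other children contribute $O(1/K)$ in mean, and $\pi^\pm$ contributes $o(1)$. The coefficients $\lambda z^\pm/u_i^\pm$ differ by $o(1)$ in mean. They are at most 1, because \eqref{eq:identities} implies $z\le u_i$. On this event we thus have $Y\le Y_i$, up to an error of mean $o(1)$. The Mecke formula gives
$$
\E Y\le ae^{-a\rho_K}\,\E Y+o(1),
$$
and so $\E Y\to0$.

Finally, $T^-=\E[T^+\mid\mathcal G^-]$, so that
$$
\frac1{K^2}\,\E\|T^+-T^-\|_2^2=\frac1K\,\E[T^+(y)-T^-(y)]\le\E Y+\frac1K\to0.
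$$
Hence $\frac1K\E[\max_kT^+(k)-\max_kT^-(k)]\to0$, and Lemma \ref{lem:tree} concludes the proof. \qed

\section{Proof of Theorem \ref{thm}}

The function $A$ is non-decreasing, since seeds can be discarded at random, and $A(1)=1$. Let $C_1=\max(2,C_0^{1/\gamma})$ and
$$
\eps_K=\inf\{\eps:\ A(\eps)>C_1K^{1/\gamma-1}\}.
$$
Statement (i) follows from this definition and Lemma \ref{lem:tree}.

Let $\eps>\eps_K$. At some finite depth $t$, the decision $\arg\max_kT_t(k)$ has accuracy $p>C_1K^{1/\gamma-1}$. The event that it returns label 1 is a test of power $p$ and size $1/K$. So $(p,\ell)$ is attainable, where $\lambda^{-\ell}=pK\ge\sqrt K$. We have $\ell\ge H/2$ and $pa^\ell=p^\gamma K^{\gamma-1}\ge C_0$. Lemmas \ref{lem:amplify} and \ref{lem:optimal} therefore apply along every sequence $\eps>\eps_K$. This proves (ii).

It remains to locate $\eps_K$. Let $\eps$ be given by \eqref{eq:eps}. If $\kappa<\kappa_*$, Lemma \ref{lem:below} gives, for large $K$,
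$$
A(\eps)\le\frac1K\sup_t\big(K\,\E[T_t(1)^\gamma]\big)^{1/\gamma}\le2K^{1/\gamma-1},
$$
so that $\eps\le\eps_K$. If $\kappa>\kappa_*$, Lemmas \ref{lem:start}, \ref{lem:amplify} and \ref{lem:optimal} give $A(\eps)\ge\rho_2-o(1)$, so that $\eps\ge\eps_K$ for large $K$. Hence $H^2K^{\gamma-1}\eps_K\to\kappa_*$. \qed

\end{document}
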